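# Strong Gaussian approximation of the empirical spectral process of sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B_n=n^{-1}T_p^{1/2}X_nX_n^*T_p^{1/2}$, where the $p\times n$ matrix $X_n$ has i.i.d. standardized sub-Gaussian entries, real or with i.i.d. real and imaginary parts. We take $T_p$ diagonal unless the entries are Gaussian. We require that $p$, the nonzero eigenvalues of $T_p$ and their reciprocals be polynomially bounded in $n$. We couple the centered eigenvalue counting function of $B_n$ with a smoothed version of the Bai–Silverstein Gaussian field so that, with high probability, their uniform distance is $O(\sqrt{\log n})$. For Gaussian entries, well-conditioned $T_p$ and $p/n\to y\in(0,1)$, no centered Gaussian process achieves a smaller order. The error of the same coupling tends to zero on every scale containing many more than $\log^5n$ eigenvalues. When $\|T_p\|$ and $p/n$ are bounded, it also gives a functional central limit theorem with a polynomial rate, uniformly over $C^{1+\alpha}$ balls of test functions.

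## 1. Introduction

### 1.1. Main results

Central limit theorems (CLTs) for linear spectral statistics (LSSs) usually concern finitely many test functions. Cui et al. (2026) study how much smoothness these functions need and how fast the normal limit is attained. For the classical empirical process, such questions are answered together by Komlós, Major and Tusnády (1975), who construct the whole process next to its Gaussian limit with an error of optimal order. This paper proves a theorem of that kind for sample covariance spectra.

Let
$$B_n=\frac1nT_p^{1/2}X_nX_n^*T_p^{1/2},\qquad y_n=p/n,\qquad H_p=F^{T_p},$$
where $X_n=(x_{ij})$ is $p\times n$ and $F^A$ denotes the empirical spectral distribution of $A$. Let $F^{y_n,H_p}$ be the generalized Marčenko–Pastur law. For $z\in\mathbb C^+$, the Stieltjes transform $\underline s(z)$ of $(1-y_n)\delta_0+y_nF^{y_n,H_p}$ is the unique solution in $\mathbb C^+$ of
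$$z=-\frac1{\underline s}+y_n\int\frac{t\,dH_p(t)}{1+t\underline s};\tag{1.1}$$
see Silverstein (1995). We study the *empirical spectral process* and its Poisson smoothing,
$$G_n(x)=p\big[F^{B_n}(x)-F^{y_n,H_p}(x)\big],\qquad G_n(x+i\eta)=\frac1\pi\int\frac{\eta\,G_n(u)\,du}{(u-x)^2+\eta^2}.$$
Put
$$\ell(z)=n\,\Im z\,\Im\underline s(z),\qquad a(z,z')=y_n\int\frac{t^2\underline s(z)\underline s(z')\,dH_p(t)}{(1+t\underline s(z))(1+t\underline s(z'))}.$$
The quantity $\ell(x+i\eta)$ is a smoothed deterministic count of the eigenvalues of $n^{-1}X_n^*T_pX_n$ within distance $\eta$ of $x$. For $x\ne0$ it increases continuously from $0$ to $n$ with $\eta$.

**Assumption 1.** The $x_{ij}$ are i.i.d. with a fixed law, $\mathbb Ex_{11}=0$, $\mathbb E|x_{11}|^2=1$ and $\mathbb Ee^{c|x_{11}|^2}<\infty$ for some $c>0$. They are real ($\beta=1$) or have i.i.d. real and imaginary parts ($\beta=2$). We write $\sigma_x^2=\mathbb E|x_{11}|^4-1$ and $\beta_x=\sigma_x^2-2/\beta$.

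**Assumption 2.** $T_p\neq0$ is nonrandom and nonnegative definite, and real if $\beta=1$. It is diagonal unless the entries are Gaussian.

**Assumption 3.** For a constant $K_0$, we have $p\le n^{K_0}$ and the nonzero eigenvalues of $T_p$ lie in $[n^{-K_0},n^{K_0}]$.

Let $\Xi$ be the centered Gaussian analytic function on $\mathbb C\setminus\mathbb R$ with $\Xi(\bar z)=\overline{\Xi(z)}$ and
$$\mathbb E\,\Xi(z)\Xi(z')=-\frac2\beta\operatorname{Log}\big(1-a(z,z')\big)+\beta_xa(z,z').\tag{1.2}$$
For $z\in\mathbb C^+$ define
$$\mathcal G_n(z)=-\frac1\pi\Im\Xi(z),\qquad m_n(z)=-\frac1\pi\Im\Big[\Big(\frac1\beta-\frac12\Big)\operatorname{Log}\big(1-a(z,z)\big)-\frac{\beta_x}2a(z,z)\Big].$$
These are the field and the mean of the CLT of Bai and Silverstein (2004) and Pan and Zhou (2008), integrated once and evaluated at $(y_n,H_p)$. Since $|a|<1$, the mean is bounded.

For $x\ge0$ let $N(x)=p[F^{y_n,H_p}(x)-F^{y_n,H_p}(0)]$ and $j(x)=\max\{1,\lceil N(x)\rceil\}$. Choose classical locations $\gamma_j>0$ with $N(\gamma_j)=j-1/2$.

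**Theorem 1.1.** *Under Assumptions 1–3, $X_n$ and $\mathcal G_n$ can be constructed on one probability space with the following property. For every $D>0$ there are $K,K',n_0$, depending only on $D$, $K_0$ and the law of $x_{11}$, such that for $n\ge n_0$:*

*(i) For each $z\in\mathbb C^+$ with $\ell(z)\ge K\sqrt{\log n}$, with probability at least $1-n^{-D}$,*
$$|G_n(z)-m_n(z)-\mathcal G_n(z)|\le K'\sqrt{\log n}\,\Big(\frac{\sqrt{\log n}}{\ell(z)}\Big)^{1/9}.$$

*(ii) Let $z_j=\gamma_j+i\eta_j$ satisfy $\ell(z_j)=K\sqrt{\log n}$. With probability at least $1-n^{-D}$,*
$$\sup_{x\ge0}\big|G_n(x)-\mathcal G_n(z_{j(x)})\big|\le K'\sqrt{\log n}.$$

The order in (ii) cannot be improved by changing either the coupling or the centered Gaussian process.

**Theorem 1.2.** *Suppose that Assumptions 1 and 2 hold with Gaussian entries, that $p/n\to y\in(0,1)$, and that $\|T_p\|$ and $\|T_p^{-1}\|$ are bounded. There is $c>0$ such that, for any centered Gaussian processes $\mathcal Z_n$ defined on the same spaces as $X_n$,*
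$$\liminf_{n\to\infty}\mathbb P\Big(\sup_{x\in\mathbb Q,\,x\ge0}|G_n(x)-\mathcal Z_n(x)|\ge c\sqrt{\log n}\Big)\ge\frac12 .$$

Part (i) of Theorem 1.1 yields a CLT that is uniform in the test function.

**Corollary 1.3.** *In addition to Assumptions 1–3, let $\|T_p\|$ and $p/n$ be bounded. Fix $\alpha\in(0,1)$ and a compact interval, and let $\mathcal F$ consist of the functions supported in that interval with $\|f\|_{C^{1+\alpha}}\le1$. Under the coupling of Theorem 1.1, the jointly Gaussian limits*
$$X_f=-\lim_{j\to\infty}\int f'(x)\,(m_n+\mathcal G_n)(x+i2^{-j})\,dx$$
*exist almost surely for all $f\in\mathcal F$, and*
$$\sup_{f\in\mathcal F}\Big|\int f\,dG_n-X_f\Big|=O_p(n^{-\alpha/21}).$$

**Remark 1.1.** Theorem 1.1 requires neither convergence of $y_n$ or $H_p$ nor regularity of the spectrum. Edges, cusps, gaps and spikes are all covered. The error in (i) tends to zero when $\ell(z)/\log^5n\to\infty$.

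**Remark 1.2.** Our assumptions on the tails and on the eigenvectors of $T_p$ are stronger than those of Cui et al. (2026). We do not claim that the exponents $1/9$ and $\alpha/21$ are sharp, and the corollary does not improve the known rates for a single smooth function.

### 1.2. Literature review

Bai and Silverstein (2004) proved the CLT for analytic test functions. Bai, Wang and Zhou (2010) and Shcherbina (2011) reduced the smoothness for $T_p=I$, and Najim and Yao (2016) did so for general $T_p$. Li, Schnelli and Xu (2021) treated mesoscopic statistics in the bulk and at regular edges. Cui et al. (2025) obtained the Kolmogorov rate $n^{-1/2+\kappa}$ for an analytic test function, and Cui et al. (2026) state it for $C^3$ functions. Bao and He (2023) give rates for Wigner matrices. These results concern finite-dimensional distributions.

Uniform results for the counting function have mostly concerned its size. See Bai, Hu and Zhou (2012), and Knowles and Yin (2017) for regular populations. For Wigner matrices, Bourgade, Lopatto and Zeitouni (2023) showed that its maximum in the bulk has exact order $\log n$.

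The closest strong approximation we know is that of Lambert and Paquette (2023). They use the tridiagonal model to couple the characteristic polynomial of the Gaussian $\beta$-ensemble, away from its zeros, with a Gaussian analytic function. We know of no earlier result like Theorem 1.1(ii), even for Wishart matrices with $T_p=I$.

### 1.3. Organization

Section 2 constructs a Gaussian coupling for quadratic forms. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2 and Corollary 1.3. Standard inequalities are recorded in Section 5.

### 1.4. Notation and conventions

Throughout, $n$ is large and $L=\sqrt{\log n}$. The positive constants $K,c$ may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random scalar or vector. For a matrix $M$, set $\Im M=(M-M^*)/2i$ and $M^\circ=M-\operatorname{diag}M$. The logarithm $\operatorname{Log}$ is principal, and $\psi(x)=\min(|x|^2,|x|)$.

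We write $X=O_*(h)$ if for every $D$ there is $K_D$ with $\mathbb P(|X|>K_Dh)\le K_Dn^{-D}$, uniformly in all parameters. "For $\ell(z)\gg L$" means that this is asserted only when $\ell(z)\ge K_DL$. Such bounds survive maxima over polynomially many variables. By Fubini's theorem and Markov's inequality, they also survive averaging over a parameter if $|X|\le n^Kh$ surely. In proofs we fix $D$, allow constants to depend on it, and say "with high probability" for probability at least $1-Kn^{-D}$.

### 1.5. Contribution and proof strategy

We add the rows of $X_n$ one at a time and move the spectral parameter along a characteristic of (1.1). This represents $G_n(z)$ by a sum of centered quadratic forms. Characteristics go back to Marčenko and Pastur (1967), and their use for local laws follows Huang and Landon (2019) and von Soosten and Warzel (2019). Three further points are needed.

- One row must be made Gaussian simultaneously at nearly $n$ spectral locations. Proposition 2.1 does this with an error independent of the number of forms. It builds on the martingale embedding method of Eldan, Mikulincer and Zhai (2020).
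- The local law must have error $\sqrt{\log n}$, with no further loss, everywhere in the spectrum. The identity (3.7) shows that the noise in the recursion is controlled by its damping.
- The random covariance must be replaced locally by the deterministic one. We match two Haar systems, in the spirit of the dyadic constructions of Komlós, Major and Tusnády (1975) and Rio (1994).

## 2. Gaussian approximation of quadratic forms

Let $y$ consist of $n$ independent copies of $x_{11}$, and put $Q(M)=y^*My-\operatorname{tr}M$. Hermitian matrices in this section are real when $\beta=1$. A *standard Gaussian matrix* is a centered Gaussian Hermitian matrix $W$ with $\mathbb E(\operatorname{tr}AW)^2=\operatorname{tr}A^2$ for Hermitian $A$. Let $\mathcal E=\{e_1,\dots,e_n,n^{-1/2}\mathbf 1\}$.

**Proposition 2.1.** *Let $A_1,\dots,A_d$ be Hermitian with $\sum_jA_j^2\le I$. One can couple $y$ with a standard Gaussian matrix $W$ and a standard normal $Z_0$, independent of each other, so that for $2\le q\le\log^2n$:*

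*(a) $\|n^{-1/2}Q(I)-\sigma_xZ_0\|_q\le Kn^{-1/9}$.*

*(b) If $\mathbf c\in\mathbb R^d$ and $A=\sum_jc_jA_j$ satisfies $\|A\|_F\le\omega$ and $\max_{e\in\mathcal E}\|Ae\|\le n^{-1/3}\omega$, then*
$$\big\|y^*A^\circ y-\sqrt{2/\beta}\,\operatorname{tr}A^\circ W\big\|_q^2\le Kq\|\mathbf c\|\big(\sqrt q\,\omega+q\|\mathbf c\|\big).$$

*The constant $K$ does not depend on $d$.*

*Proof.* In the complex case, $y^*Ay=\frac12\tilde y^\top\tilde A\tilde y$, where $\tilde y=\sqrt2(\Re y,\Im y)$ and $\tilde A$ is the real $2n\times2n$ form of $A$. The map $A\mapsto\tilde A$ respects products and diagonals, so it suffices to treat the real case. Replace every $A_j$ by $A_j^\circ$. Then
$$\sum_jA_j^2\le4I,\qquad\|A\|\le2\|\mathbf c\|,\qquad\|A\|_F\le\omega,\qquad\max_{e\in\mathcal E}\|Ae\|\le2n^{-1/3}\omega .$$

*Step 1: embedding.* Use Skorokhod's embedding (Kallenberg, 2002, Chapter 14) independently for each coordinate. Thus $y_i=\mathsf B_i(\tau_i)$, where $\tau_i$ is the exit time of a Brownian motion from an independent interval $(U_i,V_i)$ known at time zero. Apart from a possible atom at $(0,0)$, the law of $(U_i,V_i)$ is proportional to $(v-u)\nu(du)\nu(dv)$ on $u<0<v$, where $\nu$ is the law of $y_i$. Hence $V_i-U_i$ is sub-Gaussian, and Brownian scaling gives $\|\tau_i\|_q\le Kq^2$. With $\varpi(s)=\mathbb P(\tau_1>s)$, it follows that
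$$\int_0^\infty\varpi^{1/2}\,ds\le K,\qquad\int_0^\infty\varpi^{1/(2q)}\,ds\le Kq^2.\tag{2.1}$$

Put $y_i(s)=\mathsf B_i(s\wedge\tau_i)$, $\Lambda_i=I(s<\tau_i)$, $\Lambda=\operatorname{diag}(\Lambda_i)$ and $\zeta_i=(U_i+V_i)\Lambda_i$. The $y_i(s)$ are centered and uniformly sub-Gaussian. Consider the continuous martingale $M$ with coordinates
$$M_0(s)=n^{-1/4}\sum_i(U_i+V_i)y_i(s),\qquad M_j(s)=y(s)^\top A_jy(s),\quad1\le j\le d.$$
Its covariation density $\Gamma(s)$ is the Gram matrix of the vectors $n^{-1/4}\zeta$ and $2\Lambda A_jy(s)$.

*Step 2: extracting a Gaussian vector.* Let $C=\mathbb E\Gamma$, and write $E=\Gamma-C=E_+-E_-$ for the decomposition into positive and negative parts. Take an independent Brownian motion $\mathsf B'$. The martingale $M+\int E_-^{1/2}d\mathsf B'$ has covariation density $C+E_+$. By the integral representation theorem (Kallenberg, 2002, Theorem 18.12), on an extension of the space it equals
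$$\int C^{1/2}d\mathsf B''+\int E_+^{1/2}d\mathsf B'''$$
for a Brownian motion $(\mathsf B'',\mathsf B''')$. The vector $\mathsf Z=\int_0^\infty C^{1/2}d\mathsf B''$ is Gaussian, has the covariance of $M(\infty)$, and is independent of everything known at time zero.

The Burkholder–Davis–Gundy inequality for continuous martingales has constant $K\sqrt q$. Since $u^\top(E_++E_-)u\le\|u\|\|Eu\|$, it gives, for every deterministic $u$,
$$\|u^\top(M(\infty)-\mathsf Z)\|_q^2\le Kq\|u\|\int_0^\infty\|E(s)u\|_q\,ds.\tag{2.2}$$
The coordinate $\mathsf Z_0$ is uncorrelated with the others, and $\mathbb E\mathsf Z_j\mathsf Z_l=2\operatorname{tr}A_jA_l$ for $j,l\ge1$. We may therefore realize $\mathsf Z_j$ as $\sqrt2\operatorname{tr}A_jW$.

*Step 3: proof of (b).* Take $u=(0,\mathbf c)$, fix $s$, and write $y=y(s)$. Call a term *negligible* if it is at most $Kq^Kn^{-1/12}\varpi^{1/(2q)}\omega$. By (2.1), its integral is at most $K\omega$.

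Apply (5.1) to $A\Lambda A-\varpi A^2=\sum_i(\Lambda_i-\varpi)Ae_ie_i^\top A$. The trace and the Frobenius norm of this matrix have $L^q$ norm at most $K\sqrt q\,\varpi^{1/q}n^{-1/3}\omega^2$. Up to negligible terms, therefore,
$$\big\|\|\Lambda A\|_F\big\|_q\le\sqrt\varpi\,\omega,\qquad\big\|\|\Lambda A\|\big\|_q\le2\sqrt\varpi\,\|\mathbf c\|.\tag{2.3}$$

For $j\ge1$, the coordinate $(Eu)_j/4$ equals
$$\sum_{l,i,m\ \mathrm{distinct}}y_lA_{li}\Lambda_i(A_j)_{im}y_m+\sum_l(A\Lambda A_j)_{ll}(y_l^2-\mathbb Ey_l^2)+\mathbb Ey_1^2\sum_i(\Lambda_i-\varpi)(A_jA)_{ii}.$$
We bound these three sums as vectors indexed by $j$.

For the first, assign the indices independently and uniformly to three classes, with coordinate projections $\Pi_1,\Pi_2,\Pi_3$. The sum is $27$ times the average over assignments of $h^\top A_j\Pi_3y$, where $h=\Pi_2\Lambda A\Pi_1y$. Variables in different classes are independent, and $\sum_j\|A_jh\|^2\le4\|h\|^2$. Apply Lemma 5.1 first to $\Pi_3y$ and then to $\Pi_1y$. By (2.3), the $L^q$ norm is at most $K\sqrt\varpi(\sqrt q\,\omega+q\|\mathbf c\|)$ plus a negligible term.

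For the second, separate $l$ from the index of $\Lambda$ in the same way, using two classes. The vector multiplying $y_l^2-\mathbb Ey_l^2$ has norm at most $2\|\Lambda Ae_l\|\le4n^{-1/3}\omega$. Use (5.2) conditionally, then (2.3) and the crude bound $\|\|\Lambda A\|_F\|_q\le\varpi^{1/q}\omega$. This gives $K\sqrt{q\varpi}\,\omega$ plus a negligible term. The third sum has the same bound by (5.2), since the vector multiplying $\Lambda_i-\varpi$ has norm at most $2\|Ae_i\|$.

The remaining coordinate is
$$(Eu)_0=2n^{-1/4}\Big[\mathbb E\zeta_1\,\mathbf 1^\top Ay+\sum_i(\zeta_i-\mathbb E\zeta_i)(Ay)_i\Big].$$
Its first part is negligible because $\|A\mathbf 1\|\le2n^{1/6}\omega$. After separating indices, (5.1) bounds the second by $Kqn^{-1/4}\|\zeta_1\|_q\omega$, which is also negligible. Now (2.1) and (2.2) prove (b).

*Step 4: proof of (a).* Take $u=(1,0,\dots,0)$. Then $(Eu)_0=n^{-1/2}\sum_i(\zeta_i^2-\mathbb E\zeta_i^2)$ and $(Eu)_j=2n^{-1/4}\zeta^\top A_jy$. The same inequalities give $\|Eu\|_q\le Kq^Kn^{1/4}\varpi^{1/(2q)}$, so
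$$n^{-1/4}\|M_0(\infty)-\mathsf Z_0\|_q\le Kq^Kn^{-1/8}.$$
At the terminal time $y_i\in\{U_i,V_i\}$, and hence
$$n^{-1/2}Q(I)=n^{-1/4}M_0(\infty)+n^{-1/2}\sum_i(-U_iV_i-1).$$
The last summands are i.i.d. and centered, with an exponential moment. By Komlós, Major and Tusnády (1975, 1976), their sum can be coupled at time zero with a normal variable of the same variance, with $L^q$ error $K(q+\log n)$. That variable is independent of $\mathsf Z$. Adding the two normal variables proves (a). ∎

The construction is Borel in $(A_j)$, so it may be applied conditionally on a past $\sigma$-field.

## 3. Proof of Theorem 1.1

### 3.1. Adding one row at a time

By rotational invariance in the Gaussian case, we may take $T_p$ diagonal. Deleting its zero entries and the corresponding rows changes none of $G_n,\underline s,a$. Let $t_1,\dots,t_p>0$ be the diagonal entries of $T_p/n$, let $y_k^\top$ be the $k$th row of $X_n$, and put
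$$\mathbf H_k=\sum_{i\le k}t_iy_iy_i^*.$$
Let $\hat\mu_k$ count the $n$ eigenvalues of $\mathbf H_k$. Let $\mu_k$ be the deterministic measure of mass $n$ given by (1.1) for the first $k$ rows. Its only atom has mass $(n-k)_+$ and is at zero (Silverstein and Choi, 1995). Denote the Stieltjes transforms by $\hat g_k$ and $g_k$. Then $G_n$ is the distribution function of $\hat\mu_p-\mu_p$. Every result below for $\mathbf H_p$ applies also to $\mathbf H_k$.

Fix $z\in\mathbb C^+$, let $g=g_p(z)=n\underline s(z)$, and define
$$b_k=\frac{t_k}{1+t_kg},\qquad w_k=-\frac ng+\sum_{i\le k}b_i.$$
By (1.1), $w_p=z$. Since $\Im b_k=-|b_k|^2\Im g$, every $w_k$ lies in $\mathbb C^+$, and uniqueness gives $g_k(w_k)=g$. Set
$$\eta_k=\Im w_k,\qquad\ell_k=\eta_k\Im g,\qquad\theta_k=|b_k|\Im g\le1,\qquad v_k=\theta_k^2/\ell_k.$$
Then $|b_k|/\eta_k=\theta_k/\ell_k$, $\eta_{k-1}=(1+v_k)\eta_k$, $\ell_{k-1}-\ell_k=\theta_k^2$ and $\ell_0\le n$. Comparison with an integral gives, for $\ell(z)\ge1$ and $\kappa>0$,
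$$\sum_kv_k\le2L^2,\qquad\sum_kv_k\ell_k^{-\kappa}\le K_\kappa\,\ell(z)^{-\kappa}.\tag{3.1}$$

Extend these definitions to the lower half-plane by conjugation, and let primes refer to a second point $z'$. Put $a_k=n^{-1}gg'\sum_{i\le k}b_ib_i'$, so that $a_p=a(z,z')$. Direct subtraction gives $w_k-w_k'=n(g-g')(1-a_k)/(gg')$. In particular,
$$a(z,\bar z)=\frac1n\sum_k|b_kg|^2\le1-\frac{\ell(z)}n,\qquad\Sigma(z):=\log\frac{|1-a(z,z)|}{1-a(z,\bar z)}=\log\frac{\Im g}{\Im z\,|g_p'(z)|}\ge0,\tag{3.2}$$
where $g_p'$ is the derivative. The same formula shows that
$$\kappa_k(z,z'):=\int\frac{b_kb_k'\,\mu_{k-1}(du)}{(u-w_{k-1})(u-w_{k-1}')}=\frac{a_k-a_{k-1}}{1-a_{k-1}},\qquad\sum_k\operatorname{Log}(1-\kappa_k)=\operatorname{Log}(1-a).\tag{3.3}$$
Also $|\kappa_k(z,z)|\le\kappa_k(z,\bar z)=v_k/(1+v_k)$.

Let $P_k=(\mathbf H_k-w_k)^{-1}$ and $Y_k=\eta_k(\operatorname{tr}P_k-g)$, so that $Y_0=0$. Within step $k$ we drop the index from $y_k,b_k,\eta_k,\theta_k,v_k$, and $Q=Q_k$ is the centered quadratic form in $y_k$. Write
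$$P=P_{k-1},\qquad R=(\mathbf H_{k-1}-w_k)^{-1},\qquad\hat Y=\eta(\operatorname{tr}R-g),$$
$$\varepsilon=Q(bR),\qquad\delta=b\hat Y/\eta,\qquad\xi=\varepsilon+\delta,\qquad\alpha=b^2\operatorname{tr}R^2.$$
The resolvent and Sherman–Morrison identities read
$$R=P+bRP,\qquad P_k=R-\frac{bRyy^*R}{1+\xi}.\tag{3.4}$$
Suppose that $|Y_{k-1}|\le t$, where $1\le t\le\ell_k/K_1$ and $K_1$ is large. Then
$$\|bR\|\le\frac\theta{\ell_k},\quad\|bP\|_F^2+\|bR\|_F^2\le Kv,\quad|\hat Y-Y_{k-1}|\le K,\quad|Y_k-\hat Y|\le1,\quad|\delta|\le\frac{K\theta t}{\ell_k}\le\frac14.\tag{3.5}$$
These follow from $\|P\|_F^2=\Im\operatorname{tr}P/\eta_{k-1}$, from $\hat Y=Y_{k-1}/(1+v)+\eta b\operatorname{tr}RP$, and from $\eta|y^*R^2y|\le\Im y^*Ry\le|(1+\xi)/b|$.

### 3.2. Local laws

**Lemma 3.1.** *For $z\in\mathbb C^+$, we have $\Im z\,|\hat g_p(z)-g_p(z)|=O_*(L)$.*

*Proof.* Let $t=K_1L$, and first assume $\ell(z)\ge K_1t$. The other constants in this proof do not depend on $K_1$ once it is large. Consider a step with $|Y_{k-1}|\le t$, and put
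$$S=\eta(bR^2-vR),\qquad\chi=\|\Im(bR)\|_F^2.$$
Since $\Im b=-\eta v$, evaluation at each eigenvalue gives
$$S=R(R^*)^{-1}\Im(bR),\qquad\eta R-\eta_{k-1}P=(I-bP)S.\tag{3.6}$$
In particular $\|S\|_F^2=\chi$. Using $y^*Ry=g+\xi/b$, we obtain
$$\hat Y-Y_{k-1}=\operatorname{tr}S+\eta vg-b\operatorname{tr}PS,\qquad Y_k-\hat Y=-\frac{\operatorname{tr}S+\eta vg+Q(S)+\eta v\xi/b}{1+\xi}.$$
With $\zeta=\alpha/(1+\delta)-v$, we have $\operatorname{tr}S+\eta vg-\eta v/b=\eta(1+\delta)\zeta/b$. Adding the two equations gives
$$Y_k=Y_{k-1}+\zeta\hat Y+\frac N{1+\xi}-b\operatorname{tr}PS,\qquad N=Q(\zeta\eta R-S).\tag{3.7}$$

Let $\hat v=\|bR\|_F^2=v(1+\Im\hat Y/\ell_k)$. Then $2\chi=\hat v-\Re\alpha$ and $|\alpha|\le\hat v$, so $|\hat v-\alpha|^2\le4\hat v\chi$. Since $\zeta=\alpha-\hat v+O(vt/\ell_k)$,
$$|\zeta|\le K\big(\sqrt{v\chi}+vt/\ell_k\big),\qquad|1+\zeta|\le1-\chi+Kvt/\ell_k.$$
The matrix defining $N$ therefore has spectral norm at most $K/\ell_k$ and squared Frobenius norm at most $K\bar\chi$, where $\bar\chi=\chi+vt^2/\ell_k^2$. Also $|b\operatorname{tr}PS|\le K\sqrt{v\chi}$. By (3.5) and (3.7), $|N/(1+\xi)|\le K$ surely.

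Suppose now that $t/2\le|Y_{k-1}|\le t$. Use the inequality $|h+h'|\le|h|+\Re(\bar hh')/|h|+|h'|^2/(2|h|)$ with $h=(1+\zeta)Y_{k-1}$. For a predictable $u$ of modulus one,
$$|Y_k|-|Y_{k-1}|\le-\frac{\chi t}2+K\Big(\frac{vt^2}{\ell_k}+\sqrt{v\chi}\Big)+\Re\frac{uN}{1+\delta}+\Theta,$$
where
$$\Theta=\Big|\frac N{1+\xi}-\frac N{1+\delta}\Big|+\Big|\frac N{1+\xi}\Big|^2.$$
Separating the cases $|\varepsilon|\le1/4$ and $|\varepsilon|>1/4$ gives both
$$\Theta\le K(\psi(\varepsilon)+\psi(N))\qquad\text{and}\qquad\Theta\le K(|N\varepsilon|+|N|^2+|\varepsilon|^4).$$
Condition on the past. By Lemma 5.1, the first bound gives $\mathbb E_{k-1}e^{4L\Theta}\le K$, and the second gives $\|\Theta\|_2\le K(\sqrt{v\bar\chi}+\bar\chi+v^2)$. Since $e^x\le1+xe^x$, we get $\mathbb E_{k-1}e^{2L\Theta}\le1+KL\|\Theta\|_2$. Lemma 5.1 and the Cauchy–Schwarz inequality now yield
$$\log\mathbb E_{k-1}e^{L(|Y_k|-|Y_{k-1}|)}\le-\frac{Lt\chi}2+K\Big(L^2\chi+v+\frac{Lt^2v}{\ell_k}\Big)\le K\Big(v+\frac{Lt^2v}{\ell_k}\Big).$$
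By (3.1), the right sides sum to at most $KL^2$.

To exceed $t$, the process $|Y_k|$ must start at some index from a value at most $t/2+K$ and stay in $[t/2,t]$ until it crosses $t$. Stop the corresponding exponential supermartingale on leaving this interval and sum over starting indices. The probability is at most $p\exp(KL^2-Lt/2)$, which is below $n^{-D}$ for large $K_1$.

If $\ell(z)<K_1t$, apply this result at the point vertically above $z$ where $\ell=K_1t$, and use Lemma 5.4(a) for both measures. ∎

**Lemma 3.2.** *Let $e$ be a deterministic unit vector.*

*(a) For $z\in\mathbb C^+$, we have $\Im z\,|n\,e^*(\mathbf H_p-z)^{-1}e-g_p(z)|=O_*\big(L^{10}\sqrt{1+\ell(z)}\big)$.*

*(b) There is $\epsilon>0$ with $\mu_p((0,\epsilon])\le2$ such that, with high probability, every function $\phi$ constant on $[0,\epsilon]$ satisfies $\|\phi(\mathbf H_p)e\|^2\le KL^{10}n^{-1}\|\phi(\mathbf H_p)\|_F^2$.*

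*Proof.* (a) First let $\ell(z)\ge L^{10}$, and put $h=\Im g/n$. We have $e^*P_0e=g/n$. Stop when $|e^*P_ke-g/n|>h$ or when the bound of Lemma 3.1 for $Y_k$ fails. By (3.4),
$$P_k-P=-bR(yy^*-I)R-b^2R^2P+\frac{\xi\,bRyy^*R}{1+\xi}.$$
Before stopping, $|b|(\|Re\|^2+\|Pe\|^2)\le Kh\theta/\ell_k$. Test the three terms against $e$.

The first is a martingale difference with conditional $L^q$ norm at most $Kqh\theta/\ell_k$. The second is at most $Khv/\ell_k$. The third is $O_*(L^4hv\ell_k^{-1/2})$, because $\xi=O_*(L^2\sqrt v)$ and each linear form in $y$ is sub-Gaussian. Lemma 5.3 and (3.1) bound all partial sums by $O_*(L^4h\,\ell(z)^{-1/2})$. Thus stopping does not occur with high probability, and (a) follows. Lemma 5.4(a) extends it to $\ell(z)<L^{10}$.

(b) Equation (1.1) can be written as
$$-zg=n-p+\sum_k(1+t_kg)^{-1}.$$
By Assumption 3, we can choose $\epsilon=n^{-K}$ so that $|g|\ge1/\epsilon$ forces the last sum to have modulus at most one. Consequently $\ell(i\epsilon)\le(n-p)_++1$, and $\ell(u+i\epsilon')\le1$ for $u\ge\epsilon$, where $\epsilon'=\epsilon/(n+p)$. The first inequality gives $\mu_p((0,\epsilon])\le2$.

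Let $\nu$ be the spectral measure of $\mathbf H_p$ at $e$. Part (a) gives
$$\nu([u-\eta,u+\eta])=O_*\big(L^{10}(1+\ell(u+i\eta))/n\big).$$
Apply this at $i\epsilon$, and at height $\epsilon'$ along an $\epsilon'$-grid of $[\epsilon,n^K]$. With high probability the spectrum lies below $n^K$. So each eigenvalue above $\epsilon$ has $\nu$-mass at most $KL^{10}/n$. Since $\hat\mu_p([0,\epsilon])$ is an integer not less than $(n-p)_+$, also $\nu([0,\epsilon])\le KL^{10}\hat\mu_p([0,\epsilon])/n$. This proves (b). ∎

### 3.3. Random and nonrandom parts

Put
$$\phi_k(u)=\Im\frac{b_k}{u-w_{k-1}},\qquad\varrho_k=L/\ell_k,\qquad\varrho=L/\ell(z).$$
Note that $n^{-1}\le\varrho_k\le\varrho$.

**Lemma 3.3.** *For $\ell(z)\gg L$,*
$$G_n(z)=m_n(z)-\frac1\pi\sum_kQ_k(\phi_k(\mathbf H_{k-1}))+O_*(L\varrho^{1/4}),\tag{3.8}$$
*and $G_n(z)=O_*\big(L\sqrt{1+\Sigma(z)}\big)$.*

*Proof.* By Lemma 3.1 we may use (3.5) with $t=KL$ at every step. Let $\mathcal L_k=\operatorname{tr}\operatorname{Log}(\mathbf H_k-w_k)$. The rank-one determinant formula gives
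$$\begin{aligned}\mathcal L_k-\mathcal L_{k-1}&=\operatorname{Log}(1+t_ky^*Ry)-\operatorname{tr}\operatorname{Log}(I+bR)\\&=\operatorname{Log}(1+t_kg)-bg+\operatorname{Log}(1+\xi)-\delta+\alpha/2+O(v/\ell_k).\end{aligned}$$
The branches agree by continuity in the size of the rank-one update, and because $1+t_ky^*Ry$ and $1+t_kg$ both have arguments in $[0,\pi)$. Moreover,
$$\mathcal L_0+\sum_k[\operatorname{Log}(1+t_kg)-b_kg]=\int\operatorname{Log}(u-z)\,\mu_p(du),$$
since both sides have derivative $-g$ and equal $n\operatorname{Log}(-z)+o(1)$ as $z\to i\infty$. Hence
$$-\pi G_n(z)=\sum_k\Im\big[\operatorname{Log}(1+\xi)-\delta+\alpha/2\big]+O(1/\ell(z)).$$

Write $\varepsilon'=\varepsilon/(1+\delta)$ and $r=\Im[\operatorname{Log}(1+\xi)-\operatorname{Log}(1+\delta)-\varepsilon']$. The $k$th summand is $\Im\varepsilon'+r+\Im\alpha/2+O(|\delta|^2)$, and $\sum_k|\delta|^2\le KL\varrho$. Taylor's formula for $|\varepsilon|\le1/4$, and boundedness of the arguments otherwise, give
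$$|r|\le K\psi(\varepsilon),\qquad|r+\tfrac12\Im\varepsilon'^2|\le K|\varepsilon|^3.$$
By Lemma 5.1, $r-\mathbb E_{k-1}r$ has conditional $L^q$ norm at most $Kq\theta/\ell_k$. The difference $\Im\varepsilon'-Q(\phi_k(\mathbf H_{k-1}))$ is a centered quadratic form with Frobenius norm at most $K\sqrt v\varrho_k$ and spectral norm at most $K/\ell_k$. By Lemma 5.3, these terms sum to $O_*(L\varrho^{1/2})$.

For the predictable part,
$$\mathbb E_{k-1}r=-\frac12\Im\Big[\frac2\beta\alpha+\beta_x\sum_i(bR_{ii})^2\Big]+O(v\varrho_k+v^{3/2}).$$
Lemma 3.1 and Cauchy's formula on a circle of radius $\eta_{k-1}/2$ about $w_{k-1}$ give
$$b^2\operatorname{tr}P^2=\kappa_k(z,z)+O_*(v\varrho_k),\qquad\|bP\|_F^2=\kappa_k(z,\bar z)+O_*(v\varrho_k).\tag{3.9}$$
Since $\alpha=b^2\operatorname{tr}P^2+O(v/\ell_k)$, (3.3) shows that $\sum_k\alpha=-\operatorname{Log}(1-a(z,z))+O_*(\varrho)$. Lemma 3.2(a) gives
$$\|\operatorname{diag}(bP)-(bg/n)I\|_F^2=O_*(L^{20}v/n).\tag{3.10}$$
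We also have $\|b(R-P)\|_F^2\le Kv/\ell_k^2$. By (3.2) and the Cauchy–Schwarz inequality, $\sum_k\sum_i(bR_{ii})^2=a(z,z)+O_*(\varrho^{1/4})$. This proves (3.8).

Finally, (3.9) and (3.3) give $\sum_k\|\phi_k(\mathbf H_{k-1})\|_F^2=\Sigma(z)/2+O_*(1)$. The last assertion follows from Lemmas 5.1 and 5.3. ∎

### 3.4. Eigenvalue counts

For $u\ne0$, let $z(u)$ be the point above $u$ where $\ell=L_1:=K_DL$. Lemmas 3.1 and 5.4(b) show that, with high probability,
$$|G_n(u)-G_n(z(u))|\le KL,\tag{3.11}$$
and the same bound holds for $G_n(u-)$.

**Lemma 3.4.** *For every interval $J$, we have $\hat\mu_p(J)-\mu_p(J)=O_*\big(L\log(2+\mu_p(J)/L)\big)$.*

*Proof.* By passing to limits, assume that the endpoints $u_1,u_2$ are finite and nonzero. Put $z_i=z(u_i)$ and $M=K_2(1+\mu_p(J)/L_1)$, with $K_2$ large. By (3.11), it suffices to bound $G_n(z_2)-G_n(z_1)$ by $KL\log M$. If both $\Sigma(z_i)\le5\log M$, this follows from Lemma 3.3.

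Otherwise, label the endpoints so that $\Sigma(z_1)>5\log M$, and let $\eta=\Im z_1$. The function $g_p$ is univalent on $\mathbb C^+$, since (1.1) supplies a left inverse. On the rectangle $|\Re w-u_1|\le M\eta$, $\eta/2\le\Im w\le2\eta$, Koebe's growth theorem and (3.2) give
$$|g_p(w)-g_p(z_1)|\le KM^4\eta|g_p'(z_1)|\le\tfrac12\Im g_p(z_1).$$
Apply Lemma 5.4(b) at $z_1$ and $z_1\pm M\eta$. Each of the two open intervals of length $M\eta$ adjacent to $u_1$ then has $\mu_p$-mass at least $(M/(2\pi)-K)L_1$, which exceeds $\mu_p(J)$. Therefore $|u_2-u_1|\le M\eta$, and the last display also gives $\eta/2\le\Im z_2\le2\eta$.

We can thus join $z_1$ to $z_2$ by a path with $\int|dw|/\Im w\le K\log M$. Along it,
$$G_n(z_2)-G_n(z_1)=\frac1\pi\Im\int(\hat g_p-g_p)(w)\,dw=O_*(L\log M)$$
by Lemma 3.1. ∎

### 3.5. Construction of the coupling

Fix $k$, and abbreviate $\mu=\mu_{k-1}$, $\hat\mu=\hat\mu_{k-1}$ and $\mathbf H=\mathbf H_{k-1}$. Call $r_J=\mu(J\setminus\{0\})$ the *size* of an interval $J$. Starting from $[0,\infty)$, repeatedly split each interval $J$ into two intervals $J',J''$ of equal size. For $k=1$ no splitting is done. Define
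$$h_J=\Big(\frac{\mu(J')\mu(J'')}{\mu(J)}\Big)^{1/2}\Big(\frac{I_{J'}}{\mu(J')}-\frac{I_{J''}}{\mu(J'')}\Big).$$
Together with $n^{-1/2}$, these functions form an orthonormal basis of $L^2(\mu)$. Write $\bar\phi=n^{-1}\int\phi\,d\mu$ and $\phi_J=\int\phi h_J\,d\mu$.

Call $J$ *regular* if $r_J\ge L$ and $\hat\mu(J'),\hat\mu(J'')\ge r_J/4$. For regular $J$, define $\hat h_J$ by the same formula with $\hat\mu$. These functions are orthonormal in $L^2(\hat\mu)$, and $\hat h_J^2\le4/r_J$. Summing over generations shows that the matrices
$$A_J=\tfrac14(r_JL)^{1/4}\hat h_J(\mathbf H)$$
satisfy $\sum_JA_J^2\le I$.

Given the past, use Proposition 2.1 to generate $y_k$, $W$ and $Z_{k,0}$. Put $Z_{k,J}=\operatorname{tr}\hat h_J(\mathbf H)W$ for regular $J$, and take fresh standard normals for the other $J$. The conditional law of $y_k$ is the prescribed one, and the conditional law of $(Z_{k,0},(Z_{k,J})_J)$ is that of independent standard normals. Hence $X_n$ has the required law, and all the $Z$'s are mutually independent.

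Define the Gaussian linear functional
$$\mathfrak g_k(\phi)=\sigma_x\sqrt n\,\bar\phi Z_{k,0}+\sqrt{2/\beta}\sum_J\phi_JZ_{k,J}.$$
By Parseval's identity and (3.3), the field $\Xi_1(z)=\sum_k\mathfrak g_k\big(b_k/(\cdot-w_{k-1})\big)$ has covariance $\frac2\beta\sum_k\kappa_k+\beta_xa$. Powers of covariance kernels are covariance kernels, so there is an independent centered Gaussian field $\Xi_2$ with the same conjugation symmetry and covariance $\frac2\beta\sum_k\sum_{j\ge2}\kappa_k^j/j$. By (3.3), $\Xi=\Xi_1+\Xi_2$ has exactly the covariance (1.2). This defines the coupling, which depends on neither $z$ nor $D$.

### 3.6. Completion of the proof

Let $\ell(z)\gg L$. By (3.1), $\mathbb E|\Xi_2(z)|^2\le K\sum_kv_k^2\le K/\ell(z)$. In view of (3.8), part (i) reduces to
$$\sum_k\Delta_k=O_*(L\varrho^{1/9}),\qquad\Delta_k=Q_k(\phi_k(\mathbf H_{k-1}))-\mathfrak g_k(\phi_k).\tag{3.12}$$
The $\Delta_k$ are martingale differences. Fix $k$ and write $\phi=\phi_k$. Its squared $L^2(\mu)$ norm is at most $v$, and its total variation is at most $\pi\sqrt{v/\ell_k}$. Since $|\phi_J|\le\sqrt{r_J}\operatorname{osc}_J\phi$,
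$$\sum_{r_J=r}\phi_J^2\le Kv\min(1,r/\ell_k).\tag{3.13}$$

By Lemma 3.4, we can choose $r_0=K_DL$ so that, with high probability, all intervals of our partitions with $r_J\ge r_0$ satisfy
$$|\hat\mu(J)/\mu(J)-1|\le\tfrac12(r_0/r_J)^{1/4},$$
and the same holds for $J\setminus\{0\}$. We work on this event and on those given by (3.10) and by Lemma 3.2(b) for $e\in\mathcal E$. All are determined before step $k$.

Every interval in $\mathcal J=\{J:r_J\ge2r_0\}$ is then regular, and $|\hat h_J-h_J|\le K(r_0/r_J)^{1/4}|h_J|$. Put
$$\phi^\flat=\bar\phi+\sum_{\mathcal J}\phi_Jh_J,\qquad A=\sum_{\mathcal J}\phi_J\hat h_J(\mathbf H),\qquad A'=\phi(\mathbf H)-\bar\phi I-A.$$
The function $\phi^\flat$ is the $\mu$-average of $\phi$ on each interval of the first generation whose size $r$ is below $2r_0$. On such an interval, $|\phi-\phi^\flat|\le\operatorname{osc}_J\phi$ and $\hat\mu(J\setminus\{0\})\le3r_0$. At zero the error is at most $r\operatorname{osc}_J\phi/\mu(J)$, while $\hat\mu(\{0\})\le2\mu(J)$. Thus
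$$\int|\phi-\phi^\flat|^2d\hat\mu\le Kv\varrho_k.$$
Within one generation the functions $h_J-\hat h_J$ have disjoint supports. Summing over generations and using (3.13), we obtain
$$\|A'\|_F\le K\sqrt{v\varrho_k}+K\sum_{r\ge2r_0}(r_0/r)^{1/4}\sqrt{v\min(1,r/\ell_k)}\le K\sqrt v\,\varrho_k^{1/4},\qquad\|A'\|\le K\sqrt{v/\ell_k}.$$

Write $A=\sum_Jc_JA_J$. Again by (3.13),
$$\|A\|_F^2\le v,\qquad\|A\|^2\le\|\mathbf c\|^2\le Kv\varrho_k^{1/2}/L,\qquad\sum_{J\notin\mathcal J}\phi_J^2\le Kv\varrho_k.$$
Since $\bar\phi=\Im(bg)/n$, (3.10) and the bound for $A'$ give $\|\operatorname{diag}A\|_F^2\le Kv\varrho_k^{1/2}$. The function defining $A$ is constant on $[0,\epsilon]$, so Lemma 3.2(b) gives $\|Ae\|\le n^{-1/3}\sqrt v$ for $e\in\mathcal E$. Proposition 2.1(b) therefore applies with $\omega=\sqrt v$, and its right side is at most $Kv\varrho_k^{1/4}(q+q^2/L)$.

Now decompose
$$\begin{aligned}\Delta_k={}&\big[y^*A^\circ y-\sqrt{2/\beta}\operatorname{tr}A^\circ W\big]+\bar\phi\big[Q(I)-\sigma_x\sqrt nZ_{k,0}\big]\\&+Q(A'+\operatorname{diag}A)-\sqrt{2/\beta}\Big[\operatorname{tr}(\operatorname{diag}A)W+\sum_{J\notin\mathcal J}\phi_JZ_{k,J}\Big].\end{aligned}$$
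Use Proposition 2.1 for the first line, and Lemma 5.1 and Gaussian moments for the second. For $2\le q\le\log^2n$, the conditional $L^q$ norm of $\Delta_k$ is at most $\sigma_k\sqrt q+\beta_kq$, where
$$\sigma_k^2=K\big(v_k\varrho_k^{1/4}+n^{-2/9}|b_kg|^2/n\big),\qquad\beta_k^2=Kv_k\varrho_k^{1/4}/L\le K\varrho/L^2.$$
By (3.1) and (3.2), $\sum_k\sigma_k^2\le K\varrho^{2/9}$. Lemma 5.3 gives (3.12), and (i) is proved.

For (ii), apply (i) and (3.11) at the at most $n$ points $\gamma_j$. Since $m_n$ is bounded, with high probability
$$\max_j|G_n(\gamma_j)-\mathcal G_n(z_j)|\le KL.$$
Each interval $I_j=\{x>0:j(x)=j\}$ has $\mu_p$-mass one. By Lemma 3.4,
$$\sup_{x\ge0}|G_n(x)-G_n(\gamma_{j(x)})|\le1+\max_j\hat\mu_p(I_j)=O_*(L).$$
This proves Theorem 1.1. ∎

## 4. Proofs of Theorem 1.2 and Corollary 1.3

### 4.1. Proof of Theorem 1.2

We first show that about $\sqrt{\log n}$ eigenvalues crowd into a short interval. The eigenvalues of $B_n$ have joint density proportional to
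$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta(n-p+1)/2-1}\,\Psi(\lambda),\qquad\Psi(\lambda)=\int e^{-\frac{\beta n}2\operatorname{tr}T_p^{-1}U\operatorname{diag}(\lambda)U^*}dU,$$
where $dU$ is Haar measure (James, 1964). Differentiation gives $|\partial_i\log\Psi|\le Kn$.

Let $k=\lfloor c_1L\rfloor$. Condition on every $(k+1)$st ordered eigenvalue, so that consecutive markers enclose blocks of $k$ eigenvalues. With probability tending to one the markers are bounded by a constant. Then at least $cn/k$ blocks lie in intervals of length at most $K_3k/n$.

Fix such a block and condition on all eigenvalues outside it. On its interval, the density is a Vandermonde factor times $\Psi(\lambda)\prod_iw(\lambda_i)$, with $w$ log-concave. Contract the $k$ points by a factor $\epsilon\in(0,1)$ towards a maximizer of $w$. This does not decrease any $w(\lambda_i)$, and it changes $\log\Psi$ by at most $Kk^2$. The Vandermonde factor and the Jacobian together contribute at least $\epsilon^{k^2}$.

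So the block has diameter at most $\epsilon K_3k/n$ with conditional probability at least $(\epsilon e^{-K})^{k^2}$. Given $\epsilon$, this exceeds $n^{-1/2}$ when $c_1$ is small. By successive conditioning, the probability that no block has this property is at most $(1-n^{-1/2})^{cn/k}+o(1)=o(1)$.

By (3.2), $|zg|=|n-\sum_ib_ig|\le n+\sqrt{np}$. The support of $F^{y_n,H_p}$ is bounded away from zero, so its density is bounded. Let $\mathcal P$ be the set of rational pairs $0\le u<u'$ with $N(u')-N(u)\le k/8$. For small $\epsilon$ we have shown that, with probability tending to one,
$$\sup_{\mathcal P}\,[G_n(u')-G_n(u)]\ge7k/8.$$
The infimum of these increments is always at least $-k/8$.

Let $\pi_n$ be the probability that $|G_n-\mathcal Z_n|\le k/8$ at all nonnegative rationals. Let $S_+$ and $S_-$ be the supremum and infimum of the increments of $\mathcal Z_n$ over $\mathcal P$. Then
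$$\mathbb P(S_+\ge5k/8)\ge\pi_n-o(1),\qquad\mathbb P(S_-\ge-3k/8)\ge\pi_n.$$
Since $-\mathcal Z_n$ has the law of $\mathcal Z_n$, the second probability equals $\mathbb P(S_+\le3k/8)$. Hence $2\pi_n\le1+o(1)$. ∎

### 4.2. Proof of Corollary 1.3

Put $U=m_n+\mathcal G_n$. Expanding (1.2) in powers of $a$ represents $\Xi(z)$ in law as a Gaussian analytic function on the unit ball of $\mathbb C^p$, evaluated at $(b_kg/\sqrt n)_k$. On each half-plane $\Im z\ge\eta>0$ this point stays in a compact subset of the ball. So $U$ is almost surely bounded and harmonic there.

For $\eta\le1$, boundedness of the deterministic spectrum gives $\ell(x+i\eta)\ge cn\eta^2/(1+x^2)$. By (3.2),
$$\|U(x+i\eta)\|_2\le K\log\big((2+|x|)/\eta\big).$$
Let $\mathsf P_\eta$ denote Poisson smoothing. For $f\in\mathcal F$ we have $|f'-\mathsf P_\eta f'|(x)\le K\eta^\alpha/(1+x^2)$. Since $U(\cdot+2i\eta)=\mathsf P_\eta U(\cdot+i\eta)$,
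$$\mathbb E\sup_{f\in\mathcal F}\Big|\int f'(x)\,[U(x+i\eta)-U(x+2i\eta)]\,dx\Big|\le K\eta^\alpha\log(2/\eta).$$
Summing over dyadic $\eta$ shows that $X_f$ exists. For a dyadic $\eta_0\asymp n^{-1/4}$, it also shows that $X_f=-\int f'(x)U(x+i\eta_0)\,dx+O_p(n^{-\alpha/5})$, uniformly in $f$.

Lemma 3.4, applied at the $\gamma_j$, gives $\sup_x|G_n(x)|=O_*(L^3)$. Therefore, again uniformly,
$$\int f\,dG_n=-\int f'(x)G_n(x+i\eta_0)\,dx+O_p(n^{-\alpha/5}).$$
On the common support of the test functions, $\ell(x+i\eta_0)\ge c\sqrt n$. Theorem 1.1(i) and Fubini's theorem bound the integral of $|G_n-U|(x+i\eta_0)$ over this support by $O_p(n^{-1/21})$. ∎

## 5. Useful lemmas

**Lemma 5.1** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). *Let $y$ have independent, centered, uniformly sub-Gaussian real coordinates, or real and imaginary parts with these properties. For a deterministic matrix $M$, put $X=y^*My-\mathbb Ey^*My$. Then*
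$$\mathbb P(|X|>x)\le4\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).$$
*Consequently, for $q\ge2$,*
$$\|X\|_q\le K(\sqrt q\|M\|_F+q\|M\|),\qquad\|My\|_q\le K(\|M\|_F+\sqrt q\|M\|),$$
*the latter also for rectangular $M$. Moreover, $\log\mathbb Ee^{s\Re X}\le Ks^2\|M\|_F^2$ for $|s|\le c/\|M\|$. If $\|M\|_F^2+\|M\|\le\kappa$, then $\mathbb Ee^{c\psi(X)/\kappa}\le K$.*

**Lemma 5.2.** *Let $\zeta_i$ be i.i.d. real variables and $u_i$ vectors in a Hilbert space, with $\sum_i\|u_i\|^2\le s^2$ and $\max_i\|u_i\|\le m$. For $q\ge2$, the sum $X=\sum_i(\zeta_i-\mathbb E\zeta_i)u_i$ satisfies*
$$\|X\|_q\le K\sqrt q\,\|\zeta_1\|_q\,s,\tag{5.1}$$
$$\|X\|_q\le K\sqrt q\,\|\zeta_1\|_2\,s+Kq\,\|\zeta_1\|_{2q}\sqrt{ms}.\tag{5.2}$$

*Proof.* Symmetrization and the Kahane–Khintchine inequality give $\|X\|_q^2\le Kq\|\sum_i\zeta_i^2\|u_i\|^2\|_{q/2}$. Minkowski's inequality yields (5.1). For (5.2), apply (5.1) to the centered sum inside the last norm. ∎

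**Lemma 5.3.** *Let $X_k$, $k\le n^{K_0}$, be martingale differences whose conditional $L^q$ norms are at most $\sigma_k\sqrt q+\beta_kq$ for $2\le q\le\log^2n$. Here $0\le\beta_k\le\sigma_k\le\infty$ are predictable. If $\sum_k\sigma_k^2=O_*(\sigma^2)$ and $\max_k\beta_k=O_*(B)$, then $\sum_kX_k=O_*(L\sigma+L^2B)$.*

*Proof.* We may take the $X_k$ real and, by stopping, assume that the two bounds hold surely. Put $q_0=\log^2n$ and truncate $X_k$ at $e(\sigma_k\sqrt{q_0}+\beta_kq_0)$. This changes $X_k$ with conditional probability at most $e^{-q_0}$ and changes its conditional mean by at most $K\sigma_ke^{-q_0/2}$. The truncated variable satisfies the moment bound, up to a constant, for every $q\ge2$. After centering, its conditional logarithmic moment generating function is at most $Ks^2\sigma_k^2$ for $|s|\le c/B$. Chernoff's bound finishes the proof. ∎

**Lemma 5.4.** *Let $\nu$ be a finite positive measure with Stieltjes transform $s$ and distribution function $F$. Let $F(z)$ be the Poisson extension of $F$, and let $z=u+i\eta$.*

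*(a) If $\eta\le\eta^*$, then $\eta|s(z)-s(u+i\eta^*)|\le\eta^*\Im s(u+i\eta^*)$.*

*(b) $|F(u)-F(z)+\pi^{-1}\eta\Re s(z)|\le K\eta\Im s(z)$, and likewise for $F(u-)$. Also $F(z')-F(z)=\pi^{-1}\Im\int_z^{z'}s(w)\,dw$.*

*Proof.* It suffices to consider a unit mass at $u+d$. Part (a) follows from $|d-i\eta|\ge(\eta/\eta^*)|d-i\eta^*|$. For (b), use $F(z)=-\pi^{-1}\arg(d-i\eta)$ and
$$\Big|\arctan\frac\eta{|d|}-\frac{\eta|d|}{d^2+\eta^2}\Big|\le\frac{K\eta^2}{d^2+\eta^2}.$$
The last identity follows by differentiating the logarithm. ∎
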